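# On the exponential cost of stability in convex set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we determine how stably convex set optimization problems can be solved. The problems have a compact convex feasible set of dimension at most $n$ and a continuous, upper convex objective map with compact convex values. We consider rules that assign an exact minimal solution to each problem, and measure the Lipschitz constant of the resulting minimal value as a function of the data. For every closed convex ordering cone, solid or not, other than the whole space, a half-space or a hyperplane, the best possible constant is shown to grow exponentially with $n$. The main result is the lower bound. It holds already for a finite family of Levitin–Polyak well-posed problems with polygonal values. An upper bound of exponential order, with a larger base, comes from an explicit scalarization. Finally, in suitable image spaces, perturbations of the ordering cone alone are shown to force exponential growth.

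**Keywords** Set optimization · Levitin–Polyak well-posedness · Stability · Lipschitz selection · Jacobian

**Mathematics Subject Classification** 49J53 · 49K40 · 54C65 · 90C31

## 1 Introduction

In set optimization the values of the objective map are sets, compared through a quasiorder induced by a convex cone (see [13]). With the upper set relation, this covers vector optimization as well as worst-case multiobjective optimization under uncertainty. Since data are rarely exact, one wants to know whether such problems can be solved so that a small error in the data causes a comparably small error in the answer. For scalar problems this is immediate at the level of values: the optimal value is 1-Lipschitz in the objective, whatever the number of variables.

The question has been approached through well-posedness, which goes back to Tykhonov [20] and Levitin and Polyak [14] and was brought to set optimization by Zhang et al. [21]. It has also been approached through the convergence of solution sets (see [8,10,12,15]). Gupta and Srivastava [7] defined Levitin–Polyak (LP) well-posedness for cones with possibly empty interior. For solid cones they proved upper Painlevé–Kuratowski convergence of weak minimal solutions when the cone and the feasible set are perturbed, and deduced the same for minimal solutions under strict convexity. These results give no rate.

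Rates for vector problems are known under growth or containment conditions, with constants depending on the problem (see Bednarczuk [1]). Han [9] showed that weak minimal point sets are 1-Lipschitz for the cone Hausdorff distance, which compares sets only after the cone has been added to them. The work closest to ours concerns Lipschitz selectors of convex sets, which correspond to the cone $\{0\}$ and the objective $x\mapsto\{x\}$. In Euclidean $n$-space the Steiner point has Lipschitz constant of order $\sqrt n$, and this order is optimal (see [17]). Shvartsman [19] constructed a Lipschitz selector for the compact convex sets of dimension at most $n$ in any Banach space (see also [5]).

We study the best Lipschitz constant $\Lambda_n(L)$ of a rule choosing a minimal value of every compact convex problem with at most $n$ variables and ordering cone $L$. Whenever the dual cone contains two linearly independent functionals, we prove that
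$$\alpha\,b^{\,n}\le\Lambda_n(L)\le 9\cdot65^{4n},$$
where $b>1$ is absolute and $\alpha>0$ depends only on the ordered space (Theorem 5.1). To our knowledge, no superpolynomial lower bound was known.

The lower bound is not caused by ill-posedness, since all problems used are LP well-posed. Nor is it caused by one badly conditioned problem: each convex problem has a minimal value that is stable with constant $4n+1$ (Proposition 3.1), but these values cannot be chosen consistently. The bound also separates set optimization from vector optimization. For vector problems in the plane the best constant is bounded independently of $n$ (Corollary 3.1), while for polygon-valued problems in the plane it is exponential.

Section 2 fixes the notation, and Section 3 gives the upper estimates. Section 4 contains the main construction, in which each new block of variables forces every selection of minimal values to increase a certain area by a fixed factor. Section 5 applies it to perturbations of the feasible set and of the cone. Forcing Jacobians to grow over successive scales is an idea of Burago and Kleiner [3] and McMullen [16], who used it for a different problem.

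## 2 Preliminaries

Let $Y$ be a real normed space with closed unit ball $\bar B$, and let $H$ denote the Hausdorff distance. For a closed convex cone $L\subseteq Y$, let $L^*$ be the set of continuous linear functionals that are nonnegative on $L$. For nonempty sets $M,M'\subseteq Y$, we write $M\preccurlyeq^u_L M'$ if $M\subseteq M'-L$. For compact $M,M'$ we put
$$c_L(M,M')=\max_{y\in M}\operatorname{dist}(y,M'-L),\qquad \rho_L(M,M')=\max\{c_L(M,M'),c_L(M',M)\}.$$
Thus $c_L$ is the positive part of the generalized oriented distance used in [7], and $\rho_L(M,M')=H(M-L,M'-L)$.

**Definition 2.1** A *problem* $P=(A,F,L)$, written
$$(P_{L,A})\qquad \min\nolimits_L F(x)\quad\text{subject to } x\in A,$$
consists of a nonempty compact set $A$ in a Euclidean space, a closed convex cone $L\subseteq Y$, and an $H$-continuous map $F$ whose values on $A$ are nonempty compact subsets of $\bar B$. It is *convex* if $A$ and the values of $F$ are convex and
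$$F(tx+(1-t)y)\preccurlyeq^u_L tF(x)+(1-t)F(y)\qquad(x,y\in A,\ 0\le t\le1).$$
A point $\hat x\in A$ is a *minimal solution* if $x\in A$ and $F(x)\preccurlyeq^u_LF(\hat x)$ imply $F(\hat x)\preccurlyeq^u_LF(x)$. The set of these points is $\mathrm{Min}_L(A,F)$.

The inclusion in $\bar B$ is only a normalization. By compactness and Zorn's lemma, every feasible point is dominated by a minimal solution.

**Definition 2.2** [7] Let $F$ be defined on the whole Euclidean space. The problem is *LP well-posed in the set sense* if the following holds. Whenever $\operatorname{dist}(x_k,A)\to0$ and $F(x_k)\preccurlyeq^u_LF(v_k)+\epsilon_k\bar B$, with $v_k\in\mathrm{Min}_L(A,F)$ and $\epsilon_k\to0$, we have $\operatorname{dist}(x_k,\mathrm{Min}_L(A,F))\to0$ along a subsequence.

For problems $P=(A,F,L)$ and $P'=(A',F',L')$, let $D_0$ be the Hausdorff distance, with respect to $H$, between the families $\{F(x):x\in A\}$ and $\{F'(x'):x'\in A'\}$. Put
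$$\theta(L,L')=\max\Big\{\sup_{l\in L\cap\bar B}\operatorname{dist}(l,L'),\ \sup_{l\in L'\cap\bar B}\operatorname{dist}(l,L)\Big\},\qquad D(P,P')=D_0+\theta(L,L').$$
We call $x\in A$ and $x'\in A'$ *related* if $H(F(x),F'(x'))\le D_0$. Every point of either feasible set is related to a point of the other.

**Definition 2.3** A *solution rule* on a class of problems assigns a minimal solution $x_P$ to each problem $P$ of the class. It is *$\Lambda$-stable* if
$$\rho_L\big(F(x_P),F'(x_{P'})\big)\le\Lambda\,D(P,P')$$
for all $P,P'$ in the class. For $n\ge1$, let $\Lambda_n(L)$ be the infimum of the $\Lambda$ for which the convex problems with cone $L$ and $\dim A\le n$ admit a $\Lambda$-stable rule.

**Remark 2.1** Stability has to be measured on values, since even the minimizer of $tx$ on $[0,1]$ cannot be chosen continuously in $t$. If $L$ is a closed half-space, the problem is scalar and $\Lambda_n(L)\le1$.

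**Lemma 2.1** *For a problem $P$ put $c(x,y)=c_L(F(x),F(y))$, and define $c'$ likewise for $P'$.*

(i) *The function $c$ is continuous, nonnegative and satisfies the triangle inequality. Moreover, $c(x,y)=0$ if and only if $F(x)\preccurlyeq^u_LF(y)$.*

(ii) *If $P$ is convex, then $c(\cdot,y)$ is convex.*

(iii) *If $x,y$ are related to $x',y'$ respectively, then $|c(x,y)-c'(x',y')|\le4D(P,P')$.*

*Proof* For compact $M$ the set $M-L$ is closed, and $\operatorname{dist}(\cdot,M-L)$ does not increase when an element of $L$ is subtracted. This distance function is convex if $M$ is convex. Together with $c_L\le H$, these facts give (i) and (ii).

For $y,y'\in\bar B$, the infimum of $\|y-y'+l\|$ over $l\in L$ may be restricted to $\|l\|\le4$. Hence $|c_L-c_{L'}|\le4\theta(L,L')$ on subsets of $\bar B$. Passing to related points costs at most $2D_0$, and (iii) follows. □

## 3 A well-posed scalarization of $(P_{L,A})$

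In this section we obtain the upper estimates. We first show that no single convex problem is badly conditioned. The proof follows the pattern of Greenberg's theorem on majority rules [6], and the inequality obtained is a form of super efficiency [2].

**Proposition 3.1** *Let $P$ be convex with $\dim A\le n$, where $n\ge1$. There is $x\in\mathrm{Min}_L(A,F)$ such that every problem $P'$ has a minimal solution $x'$ with $\rho_L(F(x),F'(x'))\le(4n+1)D(P,P')$.*

*Proof* We claim that some $x\in A$ satisfies $c(x,y)\le n\,c(y,x)$ for all $y\in A$. Otherwise the open sets $\{x:c(x,y)>n\,c(y,x)\}$, $y\in A$, cover $A$. A partition of unity and the theorems of Brouwer and Carathéodory then give a convex combination $x=\sum_{j=0}^nt_jy_j$ with $c(x,y_j)>n\,c(y_j,x)$ for all $j$. By Lemma 2.1,
$$c(x,y_j)\le\sum_{i\ne j}t_i\big(c(y_i,x)+c(x,y_j)\big),\quad\text{that is,}\quad t_jc(x,y_j)\le\sum_{i\ne j}t_ic(y_i,x).$$
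Summing over $j$ gives a contradiction, which proves the claim. Such an $x$ is minimal.

Let $x'$ be a minimal solution of $P'$ dominating a point related to $x$, and let $y\in A$ be related to $x'$. Then $c(y,x)\le4D(P,P')$, so $c(x,y)\le4nD(P,P')$. The estimate follows. □

In Proposition 3.1 the point $x'$ depends on both problems. A solution rule must use one problem only. For any problem $P$, put $\phi_0=0$ and define, for $k=1,\dots,4n$,
$$h_k(x)=\max_{y\in A}\Big[c(x,y)-\tfrac32\phi_{k-1}(y)-\tfrac78h_k(y)\Big],\qquad\phi_k=5(\phi_{k-1}+h_k).\tag{1}$$
The first equation has a unique continuous solution by the contraction principle. Set
$$\Phi=\phi_{4n}=\sum_{k=1}^{4n}w_kh_k,\qquad w_k=5^{4n+1-k}.$$
This successive minimization of largest regrets is in the spirit of the nucleolus [18]. We have
$$h_k(y)-h_k(x)\le c(y,x),\qquad \Phi/w_k=\phi_{k-1}+h_k+\sum_{j>k}5^{k-j}h_j,\qquad\sum_{j>k}5^{k-j}\le\tfrac14.\tag{2}$$

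Suppose that two kernels $c,c'$ differ by at most $\delta$ along a relation that projects onto both feasible sets. Let $\epsilon_k$ be the supremum of $|\phi_k-\phi_k'|$ along this relation. Then (1) gives $|h_k-h_k'|\le8\delta+12\epsilon_{k-1}$, so $\epsilon_k\le65\epsilon_{k-1}+40\delta$. Hence, along the relation,
$$|\Phi-\Phi'|\le65^{4n}\delta.\tag{3}$$

We shall use the following standard formula (see [11, Sect. 4.2]). Let $g$ be continuous on $U\times A$ and convex in its first variable, where $U$ is a finite-dimensional open convex set and $A$ is compact. Then the subdifferential of $\max_yg(\cdot,y)$ at $x$ is the convex hull of the sets $\partial g(\cdot,y)(x)$, taken over the maximizing $y$.

**Theorem 3.1** *Let $P$ be convex with $\dim A\le n$. Every minimizer $x$ of $\Phi$ on $A$ belongs to $\mathrm{Min}_L(A,F)$ and satisfies*
$$\Phi(y)-\Phi(x)\ge c(x,y)+c(y,x)\qquad(y\in A).\tag{4}$$

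*Proof* We may assume that $A$ is not a singleton and work in its affine hull, with $0\in\operatorname{int}A$. The kernels $c(tx,ty)$, $0<t<1$, converge uniformly to $c$ as $t\to1$. By (3) and compactness, it suffices to prove (4) for them. Indeed, this yields one point satisfying (4), and any other minimizer has an equivalent value. We may therefore assume that $c$ extends continuously to $U\times A$, convexly in its first variable, where $U$ is an open convex neighbourhood of $A$. Formula (1) then extends each $h_k$ convexly to $U$.

Write $\Delta g(y)=g(y)-g(x)$ and $r_k=\frac{15}8h_k(x)+\frac32\phi_{k-1}(x)$. Applying (1) at $x$ and at $y$, we get
$$r_k=\max_y\Big[c(x,y)-\tfrac32\Delta\phi_{k-1}(y)-\tfrac78\Delta h_k(y)\Big]\ge0,\qquad\Delta h_k(y)\ge c(y,x)-r_k.\tag{5}$$

Suppose that all $r_k$ are positive. By optimality of $x$, there are $\bar\xi_k\in\partial h_k(x)$ with
$$\Big\langle\sum_kw_k\bar\xi_k,\ y-x\Big\rangle\ge0\qquad(y\in A).\tag{6}$$
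Write $\bar\xi_k=\sum_{a\in I_k}p_a\xi_a$ as a convex combination with positive weights, over disjoint finite index sets $I_k$. Here $\xi_a\in\partial c(\cdot,y_a)(x)\subseteq\partial h_k(x)$, and $y_a$ attains the maximum in (5). Put $\zeta_a=w_kp_a(\bar\xi_k-\xi_a)$ for $a\in I_k$.

A random variable with mean zero has mean absolute value at most twice its maximum. With (6), this gives
$$\sum_a|\langle\zeta_a,y-x\rangle|\le2\sum_kw_k\big(\Delta h_k(y)-\langle\bar\xi_k,y-x\rangle\big)\le2\Delta\Phi(y).\tag{7}$$
Now let $a\in I_k$, $y=y_a$ and $\ell=c(y,x)$. The subgradient inequality and (5) give
$$-\langle\xi_a,y-x\rangle\ge c(x,y)\ge\tfrac32\Delta\phi_{k-1}(y)+\tfrac78\ell+\tfrac18r_k.$$
By (6) and (2), $\langle\bar\xi_k,y-x\rangle\ge-\Delta\phi_{k-1}(y)-\frac14\ell$. Adding these inequalities and using (2) again, we find
$$\langle\zeta_a,y_a-x\rangle>\tfrac12w_kp_a\big(\Delta\phi_{k-1}(y_a)+\tfrac54\ell\big)\ge\tfrac12p_a\Delta\Phi(y_a)\ge0.$$
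In particular, $\Delta\Phi(y_a)>0$ by (7).

Consider the square matrix with entries $\langle\zeta_a,y_{a'}-x\rangle/(2\Delta\Phi(y_{a'}))$. Its rank is at most $n$, and by (7) its absolute column sums are at most $1$. So its eigenvalues lie in the unit disc, and its trace is at most $n$. But its trace exceeds $\frac14\sum_ap_a=n$, a contradiction.

Thus $r_k=0$ for some $k$. Then (2) and (5) give $\Delta h_k(y)=c(y,x)$ and $\Delta\phi_{k-1}(y)\ge\frac23c(x,y)-\frac7{12}c(y,x)$. Since $\Delta h_j(y)\ge-c(x,y)$ for $j>k$, we obtain
$$\Delta\Phi(y)\ge\tfrac5{12}w_k\big(c(x,y)+c(y,x)\big).$$
As $w_k\ge5$, this proves (4). Finally, if $c(y,x)=0$, then $\Delta\Phi(y)\le0$ by (2), and $c(x,y)=0$ by (4). Hence $x$ is minimal. □

**Theorem 3.2** *On the class of all convex problems in $Y$ with $\dim A\le n$ and arbitrary cones, the choice of a minimizer of $\Phi$ is a $9\cdot65^{4n}$-stable solution rule.*

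*Proof* Let $x$ and $x'$ minimize $\Phi$ and $\Phi'$, and let $y\in A$ be related to $x'$. By Lemma 2.1(iii) and (3), $\Phi(y)-\Phi(x)\le8\cdot65^{4n}D(P,P')$. Now apply (4) and $H(F(y),F'(x'))\le D(P,P')$. □

**Corollary 3.1** *Let $\dim Y=m<\infty$ and fix $L$. The single-valued convex problems with cone $L$ admit a $9\cdot65^{4m}$-stable rule, whatever the dimensions of their feasible sets.*

*Proof* Apply Theorem 3.2 to the identity map on the convex hull of $F(A)$. Taking convex hulls does not increase $D$. By convexity, the chosen minimal point is dominated by some $F(x)$. It is therefore equivalent to $F(x)$, and $x$ is a minimal solution. □

## 4 Selections of Pareto minimal values

In this section we construct parametric multiobjective problems whose minimal values have no selection with a moderate Lipschitz constant. Throughout, $|\cdot|$ is the maximum norm, vectors are ordered coordinatewise, $e_j$ is the $j$th unit vector, and
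$$d=100,\qquad T=6000,\qquad Q=[0,1]^d.$$
For $z\in\mathbb R^N$, with any $N$, put
$$m(z)=\max\{0,z_1,\dots,z_N\},\qquad a(z)=\frac{z_1+\dots+z_N}{N+1}.$$
Both functions are convex, nondecreasing and 1-Lipschitz, and
$$m(z)-a(z)\ge\frac{|z|}{N+1}.\tag{8}$$

**Definition 4.1** A *system in $n$ variables* consists of a polytope $A\subseteq\mathbb R^n$ and a map $f:\mathbb R^d\times\mathbb R^n\to\mathbb R^N$, with $N$ arbitrary, such that

(i) the components of $f(p,x)$ are jointly convex and piecewise affine, the first $d$ being $p_1,\dots,p_d$;

(ii) $|f(p,x)-f(p',x)|\le|p-p'|$ for all $p,p',x$;

(iii) the range $Z=f(Q\times A)$ has diameter less than $2$.

Let $E(p)$ be the set of Pareto minimal points of $f(p,A)$. A *$\Lambda$-selection* is a $\Lambda$-Lipschitz map $s:Q\to Z$ with $s(p)\in E(p)$ for all $p$.

Each $E(p)$ is compact, being a bounded union of faces of the polyhedron $f(p,A)+\mathbb R^N_+$.

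**Definition 4.2** A *chart* of a system is a triple $(O,V,\chi)$ such that

(i) $O$ is relatively open in $Z$, and each component of $V:O\to\mathbb R^d$ is locally a coordinate of $\mathbb R^N$ plus a constant;

(ii) $\chi:Z\to[-1,1]$ is Lipschitz, and its support lies in $O\cap\{z:(z_1,\dots,z_d)\in\operatorname{int}Q\}$.

An *atlas* is a finite family of charts $(O_\nu,V^\nu,\chi_\nu)$ whose weights $\chi_\nu$ have pairwise disjoint supports. The *area* of a $\Lambda$-selection $s$ is
$$I(s)=\sum_\nu\int_Q(\chi_\nu\circ s)\,\det D(V^\nu\circ s)\,dp.$$

Each map $V^\nu\circ s$ is locally $\Lambda$-Lipschitz, so its Jacobian is at most $\Lambda^d$ in absolute value almost everywhere. Since the supports are disjoint,
$$I(s)\le\Lambda^d.\tag{9}$$

The first lemma is a quantitative form of the weak continuity of Jacobians (see [4]). Functions on the torus $\mathbb T=\mathbb R^d/T\mathbb Z^d$ are identified with periodic functions, and $\langle g\rangle$ denotes the mean of $g$.

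**Lemma 4.1** *Let $\Omega\subseteq\operatorname{int}Q$ be open, let $v:\Omega\to\mathbb R^d$ be locally $\Lambda$-Lipschitz, and let $\psi$ be Lipschitz with compact support in $\Omega$. Put $J=\det Dv$, and let $J_j[h]$ be the Jacobian obtained on replacing $v_j$ by a locally Lipschitz function $h$. Then*

(i) $\int\psi J_j[h]=-\int hJ_j[\psi]$;

(ii) *for every smooth $g$ on $\mathbb T$ there is $C_g$, depending only on $g$, such that for all $\tau>0$,*
$$\Big|\int\psi\,g(v/\tau)J-\langle g\rangle\int\psi J\Big|\le C_g\,\tau\,\Lambda^{d-1}\|D\psi\|_\infty.$$

*Proof* Statement (i) says that $\int J_j[\psi h]=0$. For smooth functions this is Stokes' theorem, and the general case follows by mollification and dominated convergence. For (ii), write $g-\langle g\rangle=\sum_j\partial_jW_j$ with $W_j$ smooth on $\mathbb T$. Then
$$(g(v/\tau)-\langle g\rangle)J=\sum_jJ_j[\tau W_j(v/\tau)],$$
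and (i) applies. □

The basic block is a cost-sharing problem. A fixed total is divided among $d$ objectives, and moving the parameter a short way in direction $e_j$ forces the $j$th share to vanish.

**Lemma 4.2** *There are a polytope $\Pi\subseteq\mathbb R^d$ and convex piecewise affine functions $G_1(q,u),\dots,G_d(q,u)$ on $\mathbb R^d\times\mathbb R^d$, nondecreasing and 1-Lipschitz in $q$, with the following properties for $u\in\Pi$.*

(i) *$m(q)-4\le G_i(q,u)\le m(q)+d/4$, with equality on the left if $|q|\ge T-3$.*

(ii) *If $q\in Q$, then $\sum_iG_i(q,u)=\frac12\big(d^2/4+d\,a(q)\big)$.*

(iii) *If $q\in Q+2e_j$ and $G(q,u)$ is Pareto minimal in $G(q,\Pi)$, then $G_j(q,u)=\frac12\big(q_j-2+a(q)\big)$.*

*Proof* Put
$$\Pi=\Big\{u\in[0,d/2]^d:\sum_iu_i=d^2/4\Big\},\qquad\Pi_j=\{u\in\Pi:u_j=0\},\qquad t_j(u)=\min_{u'\in\Pi_j}\max_i(u_i'-u_i).$$
The function $t_j$ is convex and piecewise affine. It is nonnegative on $\Pi$ and vanishes on $\Pi_j$.

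We check that $t_j\le1$ on $\Pi$. Given $u\in\Pi$, set $u_j'=0$ and $u_i'=u_i+\vartheta(d/2-u_i)$ for $i\ne j$, where
$$\vartheta=\frac{u_j}{d^2/4-d/2+u_j}\le\frac2d.$$
Then $u'\in\Pi_j$ and $u_i'-u_i\le1$ for all $i$, as required.

Define
$$t(q,u)=\max\Big\{0,\ \max_j\big(t_j(u)+q_j-2\big)\Big\},$$
$$G_i(q,u)=\max\Big\{\tfrac12\big(u_i+t(q,u)+a(q)\big),\ m(q)-4\Big\}.$$
These functions have the required convexity, monotonicity and Lipschitz properties. For $u\in\Pi$ we have $t(q,u)\le m(q)$, so the first entry of the maximum is at most $d/4+\frac12(m(q)+a(q))$. This gives the bounds in (i). By (8), the first entry is at most $m(q)-4$ when $|q|\ge(d+1)(d/2+8)=5858$, which completes (i).

For $q\in[0,3]^d$ and $u\in\Pi$, the first entry is the larger one. On $Q$ we have $t=0$, which gives (ii). On $Q+2e_j$ we have $t=t_j(u)+q_j-2$. If $u'\in\Pi_j$ attains $t_j(u)$, then $G(q,u')\le G(q,u)$, with strict inequality in the $j$th component when $u_j>0$. So minimality forces $u\in\Pi_j$, and (iii) follows. □

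The next lemma is the main step. It places many small copies of the block so that all of them share the same $d$ new variables.

**Lemma 4.3** *There is an absolute constant $\beta\in(1,2)$ with the following property. Let $\Lambda,I_0>0$, and suppose that a system in $n$ variables has an atlas for which every $\Lambda$-selection has area at least $I_0$. Then some system in $n+d$ variables has an atlas for which every $\Lambda$-selection has area at least $\beta I_0$.*

*Proof* **Step 1: auxiliary functions.** We fix smooth functions on $\mathbb T$, independently of the given system. Let $\omega$ take values in $[0,1]$, be supported in $Q$, and satisfy $\langle\omega\rangle\ge\frac34T^{-d}$. Put
$$\kappa_j(q)=\int_0^2\omega(q-te_j)\,dt,\qquad\text{so that}\qquad\partial_j\kappa_j(q)=\omega(q)-\omega(q-2e_j).$$
Then $0\le\kappa_j\le1$, and $\kappa_j$ is supported in the box $Q+[0,2]e_j$, which has volume $3$. Choose $\tilde\kappa_j$ with values in $[0,1]$, equal to $1$ near this box, with $\langle\tilde\kappa_j\rangle\le4T^{-d}$.

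The $d$ circles $\{q\in\mathbb T:q_i=j\text{ for all }i\ne j\}$ are pairwise disjoint, because $d\ge3$. Thin tubes around them give functions $\gamma_j,\tilde\gamma_j$ with values in $[0,1]$ such that

- $\gamma_j$ does not depend on $q_j$, and $\langle\gamma_j\rangle=\gamma>0$ is the same for all $j$;
- $\tilde\gamma_j=1$ near the support of $\gamma_j$, and $\langle\tilde\gamma_j\rangle\le2\gamma$;
- the supports of the $\tilde\gamma_j$ are pairwise disjoint.

Finally, let $\Theta$ be the smooth function on $\mathbb T$ which vanishes off $[0,3]^d$ and is given there by
$$\Theta(q)=\tfrac12\omega(q)\big(d^2/4+d\,a(q)\big)-\tfrac12\sum_j\omega(q-2e_j)\big(q_j-2+a(q)\big).$$
A change of variables gives
$$T^d\langle\Theta\rangle=\frac12\int_Q\omega(q)\Big(\frac{d^2}4-\sum_jq_j-\frac{2d}{d+1}\Big)dq\ge899.\tag{10}$$
We set $\beta=1+\gamma T^{-d}$.

**Step 2: the new system.** Let $(O_\nu,V^\nu,\chi_\nu)$ be the given atlas, and let $S_\nu$ be the support of $\chi_\nu$. By compactness there is $r>0$ with two properties. First, distinct sets $S_\nu$ are more than $r$ apart. Second, for each $w\in S_\nu$, every $z\in Z$ with $|z-w|\le r$ lies in $O_\nu$ and satisfies
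$$V^\nu(z)=V^\nu(w)+\pi_w(z-w),$$
where each component of $\pi_w:\mathbb R^N\to\mathbb R^d$ is a coordinate function.

We use three parameters $\eta,\tau,\sigma>0$, to be chosen small in this order. We require
$$\eta\le\frac1{100},\qquad d\tau\le\frac{\eta r}{N+1},\qquad\operatorname{diam}Z+d\tau<2.\tag{11}$$
For $z\in O_\nu$, let $q^\nu(z)$ be the representative of $V^\nu(z)/\tau$ modulo $T\mathbb Z^d$ in $(-1,4)^d$, when there is one. The set
$$S_\nu^*=\{z\in S_\nu:q^\nu(z)\text{ exists and lies in }[0,3]^d\}$$
is compact. Choose a finite set $C_\nu\subseteq S_\nu^*$ such that the open balls of radius $\tau$ centred in $C_\nu$ cover $S_\nu^*$.

For $w\in C_\nu$, $z\in\mathbb R^N$ and $1\le i\le d$, put $q_w(z)=q^\nu(w)+\pi_w(z-w)/\tau$ and
$$\Gamma_{w,i}(z,u)=\max\Big\{(1-\eta)\tau\,G_i(q_w(z),u)+\eta\,a(z-w),\ \ m(z-w)-5\tau\Big\}.$$
These functions are convex and piecewise affine, and they are nondecreasing and 1-Lipschitz in $z$. Let $\Gamma$ be the vector of all of them, and define
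$$A'=A\times\Pi,\qquad f'(p,x,u)=\big(f(p,x),\ \Gamma(f(p,x),u)\big).$$
By Lemma 4.2(i), a change of $u\in\Pi$ changes $\Gamma$ by at most $d\tau$. So $(A',f')$ is a system. Denote its range by $Z'$ and its sets of minimal points by $E'(p)$.

We record two facts about $z\in Z$, $u\in\Pi$ and $w\in C_\nu$.

(a) *If $|z-w|<\tau$, then*
$$\Gamma_{w,i}(z,u)+\eta\,a(w)=(1-\eta)\tau\,G_i(q^\nu(z),u)+\eta\,a(z).\tag{12}$$
Indeed, $q_w(z)=q^\nu(z)$. The first entry in $\Gamma_{w,i}$ is at least $-4\tau$, and the second is at most $-4\tau$.

(b) *If $|z-w|>r$, then $\Gamma_{w,i}(z,u)$ does not depend on $u$.* Indeed, $\tau m(q_w(z))\le m(z-w)+3\tau$. By Lemma 4.2(i), (8) and (11), the first entry is at most
$$m(z-w)-\frac{\eta r}{N+1}+\Big(3+\frac d4\Big)\tau\le m(z-w)-5\tau.$$

**Step 3: minimal points of the new system.** Suppose that $f'(p,x,u)\in E'(p)$, and put $z=f(p,x)$. Since $\Gamma$ is nondecreasing in $z$, we have $z\in E(p)$. We claim that
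$$z\in S_\nu^*\quad\Longrightarrow\quad G(q^\nu(z),u)\text{ is Pareto minimal in }G(q^\nu(z),\Pi).\tag{13}$$

Let $z\in S^*_\nu$ and consider any centre $w$. If $|z-w|>r$, then $\Gamma_{w,i}(z,\cdot)$ is constant on $\Pi$ by (b). Otherwise $w\in C_\nu$, and $q_w(z)$ is congruent to $q^\nu(z)$ modulo $T\mathbb Z^d$. In that case either $q_w(z)=q^\nu(z)$, or $|q_w(z)|\ge T-3$ and $\Gamma_{w,i}(z,\cdot)$ is again constant on $\Pi$.

Thus each $\Gamma_{w,i}(z,\cdot)$ is a nondecreasing function of $G_i(q^\nu(z),\cdot)$ on $\Pi$. For a centre with $|z-w|<\tau$, which exists, it is strictly increasing by (12). This proves (13).

**Step 4: the new atlas.** Write the points of $Z'$ as $(z,\zeta)$, and regard functions of $z$ as functions on $Z'$. On the relatively open set
$$O_\nu'=\{(z,\zeta)\in Z':|z-w|<\tau\text{ for some }w\in C_\nu\}$$
define $U_j^\nu(z,\zeta)=\zeta_{w,j}+\eta\,a(w)$. By (12), this does not depend on the choice of $w$. Hence $U_j^\nu$ is locally a coordinate plus a constant.

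Each old chart is replaced by $d+1$ charts. For $1\le j\le d$, the $j$th has domain $O'_\nu$. Its map is $V^\nu$ with the $j$th component replaced by $U_j^\nu$, and its weight is
$$\chi_{\nu,j}=-\chi_\nu\,\kappa_j(V^\nu/\tau)\,\gamma_j(V^\nu/\sigma).$$
The remaining chart keeps the domain $\{(z,\zeta)\in Z':z\in O_\nu\}$ and the map $V^\nu$, and has weight
$$\chi_{\nu,0}=\chi_\nu\Big(1-\sum_j\tilde\kappa_j(V^\nu/\tau)\,\tilde\gamma_j(V^\nu/\sigma)\Big).$$

Extended by zero, these weights are locally Lipschitz on the compact set $Z'$, hence Lipschitz. They take values in $[-1,1]$. For $j\ge1$, the support of $\chi_{\nu,j}$ lies over $S_\nu^*$, and so in $O'_\nu$. The choice of $\tilde\kappa_j$ and $\tilde\gamma_j$ makes all the supports pairwise disjoint. We have therefore defined an atlas.

**Step 5: the area.** Let $s'$ be a $\Lambda$-selection of the new system. By Step 3, its first $N$ components form a $\Lambda$-selection $s$ of the old one. Fix $\nu$, write $\chi=\chi_\nu\circ s$ and $v=V^\nu\circ s$, and use the notation of Lemma 4.1. Put $I_\nu=\int\chi J$, and let $I_{\nu,j}$ be the contribution to $I(s')$ of the chart with weight $\chi_{\nu,j}$.

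In what follows, the implied constants depend on $\Lambda$ and the old atlas, but not on $s'$, $\eta$, $\tau$ or $\sigma$. The only exception is that the constants in $O_\tau(\sigma)$ may depend on $\tau$.

Lemma 4.1(ii), applied first at scale $\sigma$ and then at scale $\tau$, gives
$$I_{\nu,0}=\Big(1-\sum_j\langle\tilde\gamma_j\rangle\langle\tilde\kappa_j\rangle\Big)I_\nu+O(\tau)+O_\tau(\sigma).\tag{14}$$
Let $j\ge1$. Since $\gamma_j$ does not depend on its $j$th argument, $\gamma_j(v/\sigma)$ is unchanged when $v_j$ is replaced by $U_j^\nu\circ s'$. So Lemma 4.1(ii) applies to the modified map, and
$$I_{\nu,j}=-\gamma\int\chi\,\kappa_j(v/\tau)\,J_j[U_j^\nu\circ s']+O_\tau(\sigma).$$

Write $s'(p)=f'(p,x(p),u(p))$; no regularity of $x(p)$ or $u(p)$ is needed. On $(s')^{-1}(O'_\nu)$, identity (12) reads
$$U_j^\nu\circ s'=(1-\eta)\tau g_j+\eta\,a\circ s,\qquad g_j(p)=G_j\big(q^\nu(s(p)),u(p)\big).$$
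Hence $g_j$ is locally Lipschitz. By Lemma 4.2(i) it is bounded by an absolute constant. The term $\eta\,a\circ s$ contributes $O(\eta)$ to $I_{\nu,j}$. For the other term, Lemma 4.1(i) and the chain rule give
$$-\int\chi\,\kappa_j(v/\tau)\,J_j[\tau g_j]=\int\tau g_j\,J_j[\chi\,\kappa_j(v/\tau)]=\int\chi\,g_j\,(\partial_j\kappa_j)(v/\tau)\,J+O(\tau).$$

We now use minimality. Wherever $\chi\ne0$, Lemma 4.2(ii), Lemma 4.2(iii) and (13) give
$$\sum_jg_j\,(\partial_j\kappa_j)(v/\tau)=\Theta(v/\tau),$$
both sides being zero when $s(p)\notin S_\nu^*$. The choices $u(p)$ made by the selection have thus dropped out. One more application of Lemma 4.1(ii) yields
$$\sum_{j\ge1}I_{\nu,j}=(1-\eta)\gamma\langle\Theta\rangle I_\nu+O(\eta)+O(\tau)+O_\tau(\sigma).\tag{15}$$

Adding (14) and (15) and summing over $\nu$, we get
$$I(s')=\mu\,I(s)+O(\eta)+O(\tau)+O_\tau(\sigma),$$
where, by (10) and (11),
$$\mu=1+(1-\eta)\gamma\langle\Theta\rangle-\sum_j\langle\tilde\gamma_j\rangle\langle\tilde\kappa_j\rangle\ge1+(890-800)\gamma T^{-d}\ge2\beta-1.$$
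Choose $\eta$, then $\tau$, then $\sigma$ so small that the total error is at most $(\beta-1)I_0$. Since $I(s)\ge I_0$, it follows that $I(s')\ge\beta I_0$. □

**Theorem 4.1** *There is an absolute constant $b>1$ with the following property. For every $n\ge1$ there are a system in at most $n$ variables and a finite set $Q_0\subseteq Q$ such that no map $s$ on $Q_0$ with $s(p)\in E(p)$ for all $p$ is $\frac14b^n$-Lipschitz.*

*Proof* Put $b=\beta^{1/d^2}$, $\Lambda=\frac14b^n$ and $k=\lfloor n/d\rfloor$. Start from the system $f(p)=p$ in no variables. Give it one chart, with the identity map and a weight of integral $\frac12$.

After $k$ applications of Lemma 4.3, we have a system in $kd$ variables for which every $\Lambda$-selection has area at least $\frac12\beta^k$. But $\Lambda^d\le4^{-d}\beta^{k+1}<\frac12\beta^k$. By (9), this system has no $\Lambda$-selection.

The conditions $|s(p)-s(p')|\le\Lambda|p-p'|$ therefore define closed subsets of the compact space $\prod_{p\in Q}E(p)$ with empty intersection. Finitely many of them already have empty intersection, which gives $Q_0$. □

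## 5 The stability constant of $(P_{L,A})$

In this section we transfer Theorem 4.1 to set optimization, perturbing first the feasible set and then the ordering cone. The assumption on $L$ in the next theorem excludes only the whole space, the closed half-spaces and the closed hyperplanes.

**Theorem 5.1** *Suppose that $L^*$ contains two linearly independent functionals. There is $\alpha>0$, depending only on $Y$ and $L$, such that*
$$\alpha\,b^{\,n}\le\Lambda_n(L)\le9\cdot65^{4n}\qquad(n\ge1).$$
*For each $n$, the lower bound holds already for a finite class of convex problems that are LP well-posed in the set sense. These problems share one objective map, whose values are polygons in a fixed plane, and their feasible sets are translates of one polytope.*

*Proof* The upper bound is Theorem 3.2. For the lower bound, take linearly independent $\lambda_+,\lambda_-\in L^*$ and vectors $y_0,y_1$ with $\lambda_\pm(y_0)=1$ and $\lambda_\pm(y_1)=\pm1$. After rescaling, we may assume that $\|y_0\|+\|y_1\|\le1$. Put $R=\max\|\lambda_\pm\|$.

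Let $(A,f)$ and $Q_0$ be given by Theorem 4.1. For $1\le i\le N$, put
$$t_i=\frac iN,\qquad\lambda_i=\frac{1+t_i}2\lambda_++\frac{1-t_i}2\lambda_-,\qquad v_i=t_iy_1-\frac{t_i^2}2y_0.$$
Then $\lambda_i\in L^*$, $\|\lambda_i\|\le R$, $\lambda_i(y_0)=1$ and $\lambda_i(v_i)-\lambda_i(v_j)=\frac12(t_i-t_j)^2$.

For $z\in\mathbb R^N$, let $K(z)$ be the convex hull of the points $v_i$ and $v_i+z_iy_0$, $1\le i\le N$. On the cube $C=[0,1/(2N^2)]^N$, the map $K$ is increasing for inclusion, takes values in $\bar B$, and satisfies
$$\max_{K(z)}\lambda_i=\lambda_i(v_i)+z_i.$$
Consequently, for $z,z'\in C$,
$$K(z)\preccurlyeq^u_LK(z')\iff z\le z',\qquad\frac{|z-z'|}R\le\rho_L(K(z),K(z'))\le H(K(z),K(z'))\le|z-z'|.\tag{16}$$
Checking the generating points also gives $K(tz+(1-t)z')\subseteq tK(z)+(1-t)K(z')$ for $0\le t\le1$.

Choose $\epsilon>0$ and $z^0\in\mathbb R^N$ with $z^0+\epsilon Z\subseteq C$. Define
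$$F(p,x)=K\big(z^0+\epsilon f(p,x)\big),\qquad P_p=(\{p\}\times A,\ F,\ L)\quad(p\in Q_0).$$
These problems are convex, their feasible sets have dimension at most $n$, and $D(P_p,P_{p'})\le\epsilon|p-p'|$. By (16), the point $(p,x)$ is a minimal solution of $P_p$ exactly when $f(p,x)\in E(p)$.

If $(p,x_p)$ is chosen by a $\Lambda$-stable rule, then $s(p)=f(p,x_p)$ is $R\Lambda$-Lipschitz on $Q_0$, by (16). Theorem 4.1 gives $R\Lambda>\frac14b^n$, so we may take $\alpha=1/(4R)$.

It remains to check LP well-posedness. The solution set of $P_p$ is compact because $E(p)$ is compact, and $F$ is continuous on the whole space. Any pair of sequences as in Definition 2.2 therefore has a subsequence converging to a feasible point and a minimal solution, with the former dominating the latter. The feasible point is then minimal too, as required. □

**Theorem 5.2** *For every $n\ge1$ there are a finite-dimensional normed space $Y$, a polytope $A$ of dimension at most $n$, a single-valued map $F$ and finitely many solid polyhedral cones $L_p\subseteq Y$, not necessarily pointed, with the following property. The problems $(A,F,L_p)$ are convex, and every $\Lambda$-stable rule on them satisfies $2\Lambda+1>\frac14b^n$.*

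*Proof* Take $(A,f)$ and $Q_0$ from Theorem 4.1. Let $Y$ be the space of maps $y:Q_0\to\mathbb R^N$, normed by the larger of $\max_p|y(p)|$ and the Lipschitz constant of $y$. Fix $z^0\in Z$ and put
$$L_p=\{y\in Y:y(p)\ge0\},\qquad F(x)=\big\{\tfrac12\big(f(\cdot,x)-z^0\big)\big\}.$$
By Definition 4.1, each $(A,F,L_p)$ is a convex problem. Its minimal solutions are the points $x$ with $f(p,x)\in E(p)$.

If $y\in L_p\cap\bar B$, adding the constant $|p-p'|$ to every component of $y$ gives an element of $L_{p'}$. Hence $\theta(L_p,L_{p'})\le|p-p'|$. The functionals $y\mapsto y_i(p)$ belong to $L_p^*$ and have norm one, so
$$\rho_{L_p}(F(x),F(x'))\ge\tfrac12|f(p,x)-f(p,x')|.$$
For a $\Lambda$-stable rule $p\mapsto x_p$, it follows that
$$|f(p,x_p)-f(p',x_{p'})|\le|f(p,x_p)-f(p,x_{p'})|+|p-p'|\le(2\Lambda+1)|p-p'|.$$
Theorem 4.1 completes the proof. □

**Remark 5.1** Take $Y=\mathbb R^2$ and $L=\mathbb R^2_+$. Corollary 3.1 gives an absolute stability constant for single-valued convex problems, while Theorem 5.1 gives an exponential one for polygon-valued problems. The construction needs very many vertices, and $b$ is very close to $1$. Thus Theorem 5.1 determines the order of $\log\Lambda_n(L)$, namely $n$, but not the optimal base.
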